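\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\F}{\mathcal F}
\newcommand{\err}{\mathcal E}

\title{\bf Sharp concentration bounds for SSP Q-learning for average cost MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an all-time concentration bound for SSP Q-learning with explicit constants. It requires neither a vanishing ratio of stepsizes nor bounded iterates, and it allows history-dependent exploration. If $H$ bounds the mean hitting time of the reference state, the errors after $n$ synchronous steps are of order $\sqrt{H^3/n}$ for the average cost and $\sqrt{H^5/n}$ for the Q-factors, up to a logarithmic factor. We prove matching lower bounds for power-law stepsizes, and show that our condition on the ratio of the stepsizes is sharp up to a constant.
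\end{abstract}

\section{Introduction}

Q-learning \cite{Watkins} solves the dynamic programming equation of a discounted Markov decision process (MDP) from sampled transitions, and its finite time theory rests on the contraction that discounting provides. For the average cost, Abounadi, Bertsekas and Borkar \cite{ABB} proposed two schemes. One is based on relative value iteration (RVI). The other, SSP Q-learning, follows Bertsekas \cite{Bert} in coupling a contractive stochastic shortest path (SSP) iteration, with stepsize $a(n)$, to a slower iteration for the average cost, with stepsize $a'(n)$.

Haque and Borkar \cite{HB}, building on \cite{CBD}, obtained a concentration bound for this pair. They require $a'(n)/a(n)\to0$, and this ratio enters their bound additively, so that power-law stepsizes give at best the rate $n^{-1/3}$. Their constants are unspecified, and their hypotheses force a deterministic bound on the iterates. Chandak, Haque and Bambos \cite{CHB} later proved an $O(1/n)$ mean square bound for a fixed sampling policy and a sufficiently small constant ratio. Singh, Borkar and Moulines \cite{SBM} give concentration bounds for general projected two time scale schemes, and reach the almost sure rate $n^{-1/2}\log n$ with bounded iterates and logarithmically separated stepsizes. Maximal inequalities for unbounded iterates are known for a single contraction \cite{CMZ,Chandak}. These results do not determine how small the ratio has to be, or the true dependence of the error on the MDP.

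We address both questions. Let $H$ bound the mean hitting time of the reference state, and let $\mu$ be a lower bound on the frequency with which each state-action pair is sampled. We prove a concentration bound under the condition $a'(n)/a(n)\le\mu/(128H^2)$, with no additive term in the ratio. For harmonic stepsizes it gives an error of order $\sqrt{H^3/(\mu n)}$ in the average cost, and uniformity in time costs only an iterated logarithm. Conversely, the scheme can diverge at a ratio of about $\pi^2\mu/H^2$, and in the synchronous case no power-law stepsizes reduce the power of $H$. We work with the algorithm itself, and not with the abstract recursion used to model it in \cite{HB}, since the sharp constants come from its order structure.

The main step is to find one norm in which both iterations contract together. It uses the change of variables by hitting times with which Akian and Gaubert \cite{AG} (see also \cite{AGQS}) reduce average cost problems to discounted ones. Here the hitting times enter only the analysis, and the algorithm is unchanged. The weights of the norm also contain a pointwise form of the total variance argument of \cite{AMK}. Subtracting a filtered noise sequence goes back to \cite{Tsi}, and the use of duplicated actions in a lower bound is taken from \cite{Li}.

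Section II recalls the problem and the algorithm. The results are stated in Section III and the upper bounds are proved in Section IV. Section V proves the lower bounds and compares the scheme with others.

\section{Background}

\subsection{Preliminaries}

Let $\{X_n\}$ be a controlled Markov chain on a finite set $S$, with controls $\{Z_n\}$ and finitely many actions in each state. Let $\mathcal X$ be the set of state-action pairs $x=(i,u)$, and $d=|\mathcal X|$. The transition probabilities are $p(j|x)$, the running cost is normalized so that $k(x)\in[0,1]$, and $\beta$ is the optimal average cost. As in \cite{ABB,HB}, we assume that some state $i_0$ is reached from every state under every stationary policy $\varphi$. Put
\[
\tau=\min\{n\ge1:X_n=i_0\},\qquad Pf(x)=\sum_{j\ne i_0}p(j|x)f(j),
\]
\[
T(i)=\max_\varphi E_i^\varphi[\tau],\qquad t(i)=\min_\varphi E_i^\varphi[\tau],\qquad
V(i)=\min_\varphi E_i^\varphi\Big[\sum_{m=0}^{\tau-1}(k(X_m,Z_m)-\beta)\Big].
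\]
The Q-factors are $Q^*=k-\beta+PV$. We use the following standard facts \cite{Bert,BT}:
\begin{equation}\label{dp}
V(i)=\min_uQ^*(i,u),\quad V(i_0)=0,\quad T(i)=1+\max_uPT(i,u),\quad t(i)=1+\min_uPt(i,u).
\end{equation}
Fix numbers $H,B,h$ with
\[
H\ge\max_iT(i),\qquad \max\{1,\max V-\min V\}\le B\le H,\qquad 1\le h\le t(i_0).
\]
Since $-\beta T\le V\le(1-\beta)T$, one can always take $B=H$ and $h=1$.

\subsection{SSP Q-learning}

Let $\{\F_n\}$ be a filtration to which the iterates are adapted. At time $n$, an $\F_n$-measurable set $Y_n\subset\mathcal X$ is updated, and we write $I_n(x)=I\{x\in Y_n\}$. For each $x\in Y_n$ we observe an $\F_{n+1}$-measurable state $\xi_{n+1}(x)$ whose conditional law given $\F_n$ is $p(\cdot|x)$. With $V_n(i)=\min_uQ_n(i,u)$, the algorithm is
\begin{align}
Q_{n+1}(x)&=Q_n(x)+a(n)I_n(x)\big(k(x)+V_n(\xi_{n+1}(x))I\{\xi_{n+1}(x)\ne i_0\}-\lambda_n-Q_n(x)\big),\label{Qit}\\
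\lambda_{n+1}&=\Gamma\big(\lambda_n+a'(n)V_n(i_0)\big).\label{Lit}
\end{align}
Here $\Gamma$ projects onto a closed interval containing $\beta$ and the initial $\lambda$. The interval may be all of $\mathbb R$. The single trajectory scheme of \cite{HB} has $Y_n=\{(X_n,Z_n)\}$ and $\xi_{n+1}=X_{n+1}$. The synchronous scheme has $Y_n=\mathcal X$ and independent samples.

In general the iterates have no deterministic bound, even with projection. During a run of self-transitions at a state $i\ne i_0$ with one action, $Q_n(i,u)$ changes by $\sum_na(n)(k(i,u)-\lambda_n)$, and such runs can be arbitrarily long.

\section{Main Result}

Fix a time $n_0$. We assume the following for all $n\ge n_0$.

\begin{itemize}
\item \emph{Exploration.} There are $\mu\in(0,1]$ and an integer $W\ge1$ such that
\begin{equation}\label{A1}
E\Big[\sum_{m=n+1}^{n+W}I_m(x)\,\Big|\,\F_n\Big]\ge\mu W\qquad\forall x\in\mathcal X.
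\end{equation}
The synchronous scheme has $\mu=W=1$. For an irreducible state-action chain, periodic or not, $\mu$ can be half the least stationary probability, with $W$ large. If all states communicate, (\ref{A1}) holds for any history-dependent rule whose action probabilities are bounded below, such as $\epsilon$-greedy. It also holds for large $n_0$ under the hypotheses of \cite{HB}. Indeed, the iterates there stay in a compact set on which the kernels are irreducible and Lipschitz, and they move by $O(a(n))$ in $W$ steps.

\item \emph{Stepsizes.} The stepsizes are deterministic, $a(n)>0$ is non-increasing, and
\begin{equation}\label{A2}
0\le a'(n)\le\frac{\mu\,a(n)}{128H^2}.
\end{equation}
Constant stepsizes are allowed.
\end{itemize}

We also define
\[
b'_m(n)=\sum_{j=m}^{n-1}a'(j),\qquad D_0=\min\Big\{\frac1{10^4H^2},\frac1{4W}\Big\},\qquad
\err_n=\max\Big\{|\lambda_n-\beta|,\ \max_{i,u}\frac{|Q_n(i,u)-Q^*(i,u)|}{T(i)}\Big\}.
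\]
Thus $\|Q_n-Q^*\|_\infty\le H\err_n$. If $Q_{n_0}=0$ and $\lambda_{n_0}\in[0,1]$, then $\err_{n_0}\le1$. In Theorem \ref{main} and Corollary \ref{harm}, probabilities are conditional on $\F_{n_0}$.

\begin{theorem}\label{main}
Assume (\ref{A1}) and (\ref{A2}), and let $n_0\le N\le\infty$.

(a) Let $L(n)>0$ be deterministic and non-decreasing, with $a(n)L(n)\le D_0$. Let $r_n$ be $\F_{n_0}$-measurable and non-increasing, with
\[
r_{n_0}\ge16\err_{n_0},\qquad r_{n+1}\ge\Big(1-\frac{ha'(n)}2\Big)r_n,\qquad r_n\ge25\sqrt{Ba(n)L(n)}.
\]
Then the inequalities
\begin{equation}\label{bound}
|\lambda_n-\beta|\le r_n,\qquad |Q_n(i,u)-Q^*(i,u)|\le3T(i)r_n\qquad\forall\,(i,u),\ n_0\le n\le N,
\end{equation}
hold with probability at least
\begin{equation}\label{prob}
1-4d\Big(e^{-L(n_0)}+\sum_{m=n_0}^Na(m)e^{-L(m)}\Big).
\end{equation}

(b) Let $\delta>0$ and $D=\min\{\delta^2/(625B),D_0\}$. Then (\ref{bound}) holds for
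\[
r_n=16\err_{n_0}e^{-hb'_{n_0}(n)/2}+\delta
\]
with probability at least $1-4d\big(e^{-D/a(n_0)}+\sum_{m=n_0}^Na(m)e^{-D/a(m)}\big)$.
\end{theorem}

Part (b) is the counterpart of Theorem 1 of \cite{HB}. The residual there has the form $(\delta+c_1a(n_0)+c_3\sup_{m\ge n_0}a'(m)/a(m))/(1-\alpha)$, where $\alpha$ is a contraction factor. Here it is $\delta$. The tracking error considered in \cite{HB} is covered too: the Q-factors $Q^\lambda$ of the SSP problem with cost $k-\lambda$ satisfy $|Q^\lambda-Q^*|\le T|\lambda-\beta|$, so (\ref{bound}) gives $|Q_n-Q^{\lambda_n}|\le4Tr_n$.

\begin{corollary}\label{harm}
Assume (\ref{A1}), and let $a'(n)=16/(hn)$ and $a(n)=A/n$ with $A=2048H^2/(\mu h)$. Let $\eta\in(0,1)$, $\Lambda=\log(60dA/\eta)$ and $A\Lambda/D_0\le n_0\le N<\infty$. With probability at least $1-\eta$, for all $n\ge n_0$,
\[
\err_n\le192\Big(\frac{n_0}n\Big)^2\err_{n_0}+C\sqrt{\frac{BH^2}{\mu hn}\Big(\Lambda+\log\big(1+|\log(n/N)|\big)\Big)},
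\]
where $C$ is an absolute constant.
\end{corollary}

In particular, $\err_n=O(\sqrt{\log\log n/n})$ a.s. For all $n\ge N$, the second term is at most $C\sqrt{BH^2\Lambda/(\mu hN)}$. Our second theorem shows that this rate and condition (\ref{A2}) are sharp.

\begin{theorem}\label{lower}
Let $\Gamma$ be the identity. Let $a(n)=An^{-\gamma}$ and $a'(n)=A'n^{-\gamma'}$, with $A,A'>0$ and $0<\gamma\le\gamma'\le1$, and let $H$ be an integer.

(a) Run the single trajectory scheme on a deterministic cycle of length $H\ge3$, for which $\max T=H$ and $\mu=1/H$. Suppose $a'(n)/a(n)=\mu\tan^2(\pi/H)$. Then for every large $n_0$ there are arbitrarily small initial errors from which $\err_n\to\infty$.

(b) There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$ and $2\le B\le H$, and start the synchronous scheme from zero at any time $n_0\ge1$. For every choice of $A,A',\gamma,\gamma'$ there is an MDP with $d\le H$, $\max T\le H$ and $\max V-\min V\le B$ such that
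\[
\liminf_{N\to\infty}\Pr\Big(\max_{N\le n\le2N}|\lambda_n-\beta|\ge c\sqrt{\frac{BH^2}N}\ \text{ and }\max_{N\le n\le2N}\|Q_n-Q^*\|_\infty\ge cB\sqrt{\frac{BH^2}N}\Big)\ge c.
\]
\end{theorem}

Taking $B=H$ and $\mu=h=1$, the rates $\sqrt{H^3/N}$ and $\sqrt{H^5/N}$ are determined up to the factor $\sqrt\Lambda$, which does not grow with $N$.

\section{Proof}

We first construct the norm. Write $x=(i,u)$ throughout. Let $\bar V=V-\min V\in[0,B]$, and let $\sigma^2(x)$ be the variance of $V$ under $p(\cdot|x)$. Define
\[
\psi(i)=\frac{\bar V(i_0)^2-\bar V(i)^2}B,\qquad w(i)=T(i)-\frac{t(i)}2+\frac{\psi(i)}{16},
\]
\[
\theta(x)=\frac18+\frac{\sigma^2(x)}{16B},\qquad G(x)=T(i)-1-\frac{t(i)-1}2+\frac{P\psi(x)}{16}.
\]
We have $\psi(i_0)=0$ and $|\psi|\le2|V|\le2T$, so that $3T/8\le w\le9T/8$. For $e\in\mathbb R^{\mathcal X}$ and $\ell\in\mathbb R$, put
\[
\|(e,\ell)\|=\max\Big\{|\ell|,\ \max_x\frac{|e(x)+\ell T(i)|}{w(i)}\Big\}.
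\]

\begin{lemma}\label{norm}
For every $x$,
\begin{equation}\label{slack}
G(x)+\tfrac18\ge\tfrac18T(i),\qquad G(x)+\theta(x)+\tfrac14\le w(i).
\end{equation}
Further, let $\|(e,\ell)\|\le r$ and $v(i)=\min_u(Q^*+e)(i,u)-V(i)$. Then $|e(x)|,|v(i)|\le3T(i)r$ and $|v(i_0)|\le2Hr$, and
\begin{align}
|Pv(x)+\ell(T(i)-1)|&\le rG(x),\label{fast}\\
|\ell+a'v(i_0)|&\le(1-ha'/2)r\qquad\text{for }0\le a'\le1/H.\label{slow}
\end{align}
\end{lemma}

\begin{proof}
Since $t\le T$ and $|P\psi(x)|\le2PT(x)\le2(T(i)-1)$, we have $G(x)\ge\frac38(T(i)-1)$. This gives the first inequality of (\ref{slack}).

Let $m$ be the mean of $\bar V$ under $p(\cdot|x)$. By (\ref{dp}), $PV(x)=Q^*(x)-k(x)+\beta\ge V(i)-1$, so $m\ge\bar V(i)-1$. Hence
\[
m^2\ge\bar V(i)^2+2\bar V(i)(m-\bar V(i))\ge\bar V(i)^2-2B,
\]
and therefore
\[
\frac{\sigma^2(x)}B\le\frac1B\Big(\sum_jp(j|x)\bar V(j)^2-\bar V(i)^2\Big)+2=\psi(i)-P\psi(x)+2.
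\]
As $w(i)-G(x)=\frac12+\frac1{16}(\psi(i)-P\psi(x))$, the second inequality of (\ref{slack}) follows.

The number $v(i)$ lies between $\min_ue(i,u)$ and $\max_ue(i,u)$. Thus $|v+\ell T|\le rw$ on $S$. The bounds on $|e|$ and $|v|$ follow from $w\le9T/8$ and $w(i_0)\le H$. Since $r-\ell\ge0$, (\ref{dp}) gives
\[
Pv(x)\le(r-\ell)PT(x)-\frac r2Pt(x)+\frac r{16}P\psi(x)\le rG(x)-\ell(T(i)-1).
\]
The same computation applies to $(-v,-\ell)$, which proves (\ref{fast}). Finally,
\[
|\ell+a'v(i_0)|\le(1-a'T(i_0))|\ell|+a'rw(i_0)\le(1-a't(i_0)/2)r.\qedhere
\]
\end{proof}

Both of our probabilistic estimates use the following variant of the exponential supermartingale inequality.

\begin{lemma}\label{barrier}
Let $\{y_n\}$ be adapted to $\{\mathcal G_n\}$, with $y_0=0$. Let $0<\kappa_0\le\kappa_1\le\cdots$ and $q_n\ge0$ be constants such that
\[
E[e^{\kappa_n(y_{n+1}-1)}|\mathcal G_n]\le e^{\kappa_n(y_n-1)}+q_n.
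\]
Then $\Pr(\max_{n\le N}y_n>1)\le e^{-\kappa_0}+\sum_{n<N}q_n$.
\end{lemma}

\begin{proof}
Let $\nu$ be the first $n$ with $y_n>1$. Put $\phi_n=e^{\kappa_n(y_n-1)}$ for $n<\nu$, and $\phi_n=1$ otherwise. On $\{n<\nu\}$ we have $\phi_{n+1}\le e^{\kappa_n(y_{n+1}-1)}$, whether or not $y_{n+1}\le1$. So $E[\phi_{n+1}]\le E[\phi_n]+q_n$, and $\Pr(\nu\le N)\le E[\phi_N]$.
\end{proof}

To prove Theorem \ref{main}(a), shift time so that $n_0=0$ and condition on $\F_0$. It suffices to treat finite $N$. We may assume $L(0)\ge1$, since (\ref{prob}) is negative otherwise. Then $a(n)\le D_0$. Write
\[
e_n=Q_n-Q^*,\qquad \ell_n=\lambda_n-\beta,\qquad v_n=V_n-V,\qquad \tau^*=\min\{n:\|(e_n,\ell_n)\|>r_n\}.
\]
For a pair $x$, put $\alpha_n=a(n)I_n(x)$. The argument $x$ is mostly suppressed below.

\subsection{Concentration bound for the noise}

If $n<\tau^*$ and $x\in Y_n$, let
\[
M_{n+1}=\big(V_n(\xi_{n+1})I\{\xi_{n+1}\ne i_0\}-PV_n(x)\big)/r_n,
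\]
and otherwise let $M_{n+1}=0$. This is a martingale difference sequence. Define $f_0=0$ and $f_{n+1}=(1-\alpha_n)f_n+\alpha_nM_{n+1}$.

\begin{lemma}\label{noise}
$\Pr(\max_{n\le N}|f_n|>\theta)\le2\big(e^{-L(0)}+\sum_{m\le N}a(m)e^{-L(m)}\big)$.
\end{lemma}

\begin{proof}
Split $V_n=V+v_n$, and recall that $|v_n|\le3Hr_n$ for $n<\tau^*$. We have $\theta\ge1/8$ and, by the AM--GM inequality, $\theta^2\ge\sigma^2/(32B)$. Hence $\hat M=\pm M_{n+1}/\theta$ satisfies
\[
|\hat M|\le8(B/r_n+6H),\qquad E[\hat M^2|\F_n]\le64B/r_n^2+1152H^2.
\]
Take $\kappa_n=2L(n)$. The hypotheses on $r_n$ and $L(n)$, together with $B\le H$, give
\[
\kappa_na(n)|\hat M|\le\tfrac{16}{25}\sqrt{BD_0}+96HD_0\le1,\qquad
\kappa_na(n)E[\hat M^2|\F_n]\le\tfrac{128}{625}+\tfrac{2304}{10^4}\le\tfrac12.
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $E[e^{\kappa_n\alpha_n\hat M}|\F_n]\le e^{\kappa_n\alpha_n/2}$. For $y_n=\pm f_n/\theta$, convexity of the exponential then gives
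\[
E[e^{\kappa_ny_{n+1}}|\F_n]\le e^{(1-\alpha_n)\kappa_ny_n+\alpha_n\kappa_n/2}\le e^{\kappa_ny_n}+a(n)e^{\kappa_n/2}.
\]
Apply Lemma \ref{barrier} with $q_n=a(n)e^{-L(n)}$, once for each sign.
\end{proof}

\subsection{Concentration bound for the lag}

The second iteration keeps moving while a component of the first waits to be updated. We measure the accumulated effect by
\[
s_0=0,\qquad s_{n+1}=(1-\alpha_n)s_n+\mu a(n).
\]
The next lemma is the only place where (\ref{A1}) is used.

\begin{lemma}\label{lag}
$\Pr(\max_{n\le N}s_n>4)\le2\big(e^{-L(0)}+\sum_{m\le N}a(m)e^{-L(m)}\big)$.
\end{lemma}

\begin{proof}
For $j\ge0$, let $J_j=\{jW+1,\dots,(j+1)W\}$ and $\bar a_j=a((j+1)W)$. Put
\[
\Xi_j=\bar a_j\Big(\mu W-2\sum_{m\in J_j}I_m\Big),\qquad R_0=0,\qquad R_{j+1}=(R_j+\Xi_j)^+.
\]
We have $s_{m+1}-2\le(s_m-2)^++a(m)(\mu-2I_m)$. Suppose $s_n>2$, and let $n'<n$ be the last time with $s_{n'}\le2$. Then
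\[
s_n\le2+\sum_{m=n'}^{n-1}a(m)(\mu-2I_m).
\]
Let $J_{j_1},\dots,J_{j_2}$ be the blocks contained in $[n',n-1]$. At most $2W$ indices of the sum precede $J_{j_1+1}$. The others lie in $J_{j_1+1},\dots,J_{j_2+1}$. Moreover, $a(m)\le\bar a_j$ on $J_{j+1}$ and $a(m)\ge\bar a_j$ on $J_j$. The sum is therefore at most
\[
2Wa(0)+\sum_{j=j_1}^{j_2}\Xi_j\le\tfrac12+R_{j_2+1}.
\]
If there is no such block, the sum has at most $2W$ terms and is at most $\frac12$. So it suffices to bound the probability that $R_j>1$ for some $j\le N/W$.

Take $\kappa_j=2L((j+1)W)$, so that $2\kappa_j\bar a_jW\le1$. Using $e^{-z}\le1-z/2$ on $[0,1]$ and (\ref{A1}),
\[
E[e^{\kappa_j\Xi_j}|\F_{jW}]\le e^{\kappa_j\bar a_j\mu W}(1-\kappa_j\bar a_j\mu W)\le1.
\]
Since $R_j+\Xi_j\ge-2\bar a_jW$, we also have $e^{\kappa_jR_{j+1}}\le e^{\kappa_j(R_j+\Xi_j)}+2\kappa_j\bar a_jW$. Thus Lemma \ref{barrier} applies to $\{R_j\}$, with $\mathcal G_j=\F_{jW}$ and
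\[
q_j=2\kappa_je^{-\kappa_j}\bar a_jW\le2e^{-\kappa_j/2}\bar a_jW\le2\sum_{m\in J_j}a(m)e^{-L(m)}.\qedhere
\]
\end{proof}

\subsection{Concentration bound for the coupled iteration}

By Lemmas \ref{noise} and \ref{lag}, with probability at least (\ref{prob}) we have $|f_n|\le\theta$ and $s_n\le4$ for all $x$ and all $n\le N$. We work on this event. Let $z_n=(e_n(x)+\ell_nT(i))/r_n$. We show by induction that, for $n\le N$,
\begin{equation}\label{ind}
|\ell_n|\le r_n,\qquad |z_n-f_n|\le G+\frac18+\frac{s_n}{32}\quad\forall x.
\end{equation}
By (\ref{slack}), this implies $|z_n|\le w(i)$ and hence $\|(e_n,\ell_n)\|\le r_n$. Lemma \ref{norm} then gives (\ref{bound}).

For $n=0$, we have $|\ell_0|\le r_0$ and $|z_0|\le2T(i)\err_0/r_0\le T(i)/8\le G+\frac18$.

Suppose (\ref{ind}) holds up to time $n<N$, so that $n<\tau^*$. The map $\Gamma$ is non-expansive and fixes $\beta$ and $\lambda_n$, and $V_n(i_0)=v_n(i_0)$. Therefore (\ref{Lit}) and Lemma \ref{norm} give
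\[
|\ell_{n+1}|\le(1-ha'(n)/2)r_n\le r_{n+1},\qquad |\ell_{n+1}-\ell_n|\le2Ha'(n)r_n.
\]
Let $\tilde z=(e_{n+1}(x)+\ell_nT(i))/r_n$. From (\ref{Qit}) and $Q^*=k-\beta+PV$,
\[
\tilde z-f_{n+1}=(1-\alpha_n)(z_n-f_n)+\alpha_n\frac{Pv_n(x)+\ell_n(T(i)-1)}{r_n}.
\]
By (\ref{fast}) and (\ref{ind}),
\begin{equation}\label{half}
|\tilde z-f_{n+1}|\le G+\frac18+\frac{(1-\alpha_n)s_n}{32}.
\end{equation}
In particular, $|\tilde z|\le w(i)\le9H/8$. Next,
\[
z_{n+1}=\frac{r_n}{r_{n+1}}\Big(\tilde z+T(i)\frac{\ell_{n+1}-\ell_n}{r_n}\Big),\qquad 1\le\frac{r_n}{r_{n+1}}\le1+Ha'(n)\le\frac{129}{128}.
\]
Together with (\ref{A2}), this yields
\[
|z_{n+1}-\tilde z|\le\Big(\frac98+\frac{129}{64}\Big)H^2a'(n)\le\frac{\mu a(n)}{32}.
\]
Adding this to (\ref{half}) gives (\ref{ind}) at time $n+1$. This proves Theorem \ref{main}(a). Part (b) is the case $L(n)=D/a(n)$. \qed

\subsection{Concentration bound for harmonic stepsizes}

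We now prove Corollary \ref{harm}. Its stepsizes satisfy (\ref{A2}). Let $n_j=2^jn_0$, choose $J$ with $n_J\le N<n_{J+1}$, and put
\[
L_j=\Lambda+2\log(1+\min\{j,|j-J|\}),\qquad \delta_j=25\sqrt{BAL_j/n_j}.
\]
Since $\Lambda>2$, we have $L_j\le2^j\Lambda$ and $L_j\le2L_{j+1}$. Thus $a(n_j)L_j\le D_0$ and $\delta_j\le2\delta_{j+1}$.

Apply Theorem \ref{main}(a) on $[n_j,n_{j+1}]$, with $L\equiv L_j$ and $r_n=16\err_{n_j}e^{-hb'_{n_j}(n)/2}+\delta_j$. The total probability of failure is at most
\[
4d(1+2A)\sum_je^{-L_j}\le60dAe^{-\Lambda}=\eta.
\]
Off this event, since $e^{-hb'_{n_j}(n_{j+1})/2}\le2^{-8}$, we have
\[
\err_{n_{j+1}}\le\tfrac14\err_{n_j}+3\delta_j,\qquad \err_n\le48\err_{n_j}+3\delta_j\quad(n_j\le n<n_{j+1}).
\]
Induction gives $\err_{n_j}\le4^{-j}\err_{n_0}+12\delta_j$. Hence $\err_n\le192(n_0/n)^2\err_{n_0}+579\delta_j$ for $n_j\le n<n_{j+1}$. The claim follows from $n_j\ge n/2$ and $|j-J|\le1+|\log_2(n/N)|$. \qed

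\section{Lower Bounds and Comparison with Other Schemes}

Three examples give Theorem \ref{lower}. For harmonic stepsizes, a long cycle forces $A'/A=O(H^{-2})$ and a single state forces $A'\ge1/4$. Then $A$ is at least of order $H^2$, and a tie between two actions produces an error of order $\sqrt{BA/n}$.

\subsection{Deterministic cycles}

Consider the cycle $0\to1\to\cdots\to m-1\to0$, with one action per state and $i_0=0$. Suppose $a'(n)=\epsilon a(n)$. In the synchronous scheme, the error $\zeta_n=(e_n,\ell_n)$ obeys $\zeta_{n+1}=(I+a(n)K_{m,\epsilon})\zeta_n$, where
\[
K_{m,\epsilon}(e,\ell)=\Big(\big(e(i+1)-e(i)-\ell\big)_{0\le i<m},\ \epsilon e(0)\Big),\qquad e(m):=0.
\]

\begin{lemma}\label{eig}
If $\pi\le m\arctan\sqrt\epsilon\le2\pi$, then $K_{m,\epsilon}$ has a non-real eigenvalue with positive real part.
\end{lemma}

\begin{proof}
For $s\notin\{0,-1\}$, the first $m$ eigenvector equations give $e(0)=-\ell(1-(1+s)^{-m})/s$. So $s$ is an eigenvalue if $g(s):=(s^2+\epsilon)(1+s)^m$ equals $\epsilon$. For $s=\rho+\mathrm i\omega$ with $\rho>0$, an argument of $g(s)$ is
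\[
\arctan\frac{\omega-\sqrt\epsilon}\rho+\arctan\frac{\omega+\sqrt\epsilon}\rho+m\arctan\frac\omega{1+\rho}.
\]
For $\omega\ge0$ this increases strictly from $0$ to $\pi+m\pi/2$. The hypothesis forces $m\ge3$, so the argument equals $2\pi$ at a unique $\omega(\rho)>0$, which is continuous in $\rho$.

As $\rho\downarrow0$, the argument tends to $m\arctan\omega<2\pi$ if $\omega<\sqrt\epsilon$, and to $\pi+m\arctan\omega>2\pi$ if $\omega>\sqrt\epsilon$. Hence $\omega(\rho)\to\sqrt\epsilon$. The positive continuous function $g(\rho+\mathrm i\omega(\rho))$ thus tends to $0$ as $\rho\downarrow0$. It is at least $\rho^{m+2}$, so it takes the value $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}(a)]
In $H$ consecutive steps, each component of $e$ is updated once and $\ell$ is updated $H$ times. Hence
\[
\zeta_{n+H}=\big(I+a(n)K+o(a(n))\big)\zeta_n,\qquad K=K_{H,\tan^2(\pi/H)}.
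\]
By Lemma \ref{eig}, there is $\rho>0$ such that $K-\rho I$ has an eigenvalue in the right half plane and none on the imaginary axis. Solve the Lyapunov equation on its stable and unstable subspaces. This gives a symmetric matrix $\Sigma$, with a positive eigenvalue, such that $2\zeta^\top\Sigma(K-\rho I)\zeta\ge|\zeta|^2$ for all $\zeta$. For large $n$, therefore,
\[
\zeta_{n+H}^\top\Sigma\zeta_{n+H}\ge(1+2\rho a(n))\,\zeta_n^\top\Sigma\zeta_n.
\]
Since $\sum a(n)=\infty$ and $a(n)\to0$, we get $|\zeta_n|\to\infty$ whenever $\zeta_{n_0}^\top\Sigma\zeta_{n_0}>0$.
\end{proof}

\begin{lemma}\label{mode}
Let $a'(n)=\epsilon a(n)$ and $m\le H$. Suppose $K=K_{m,\epsilon}$ has an eigenvalue $s$ with $\sqrt N\prod_{n=n_0}^{N-1}|1+a(n)s|\to\infty$. Then the conclusion of Theorem \ref{lower}(b) holds on the cycle of length $m$, for some cost.
\end{lemma}

\begin{proof}
Take $k\in(0,1/m)^m$, so that $\max V-\min V\le1$. The linear map $k\mapsto\zeta_{n_0}=-(Q^*,\beta)$ is injective, so these costs give an open subset of the hyperplane $\{e(0)=0\}$. Let $\chi$ be a left eigenvector for $s$. The functional $e(0)$ is not a left eigenvector, because the first row of $K$ involves $\ell$. So $\chi$ does not vanish on the hyperplane, and we can choose $k$ with $\chi\zeta_{n_0}\ne0$. Since $\chi\zeta_{n+1}=(1+a(n)s)\chi\zeta_n$, we get $\sqrt N|\zeta_N|\to\infty$.

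If the component $\ell$ of a solution of $\dot\zeta=K\zeta$ vanishes on $[0,A/2]$, then so do $e(0),e(1),\dots$ in turn. If $e$ vanishes there, so does $\ell$. Thus the suprema of $|\ell|$ and of $\|e\|_\infty$ over this interval are both norms of $\zeta(0)$. Now $\sum_{n=N}^{2N-1}a(n)\ge A/2$, and the recursion from time $N$ is an Euler scheme for this equation with mesh tending to zero. So for large $N$, both maxima in Theorem \ref{lower}(b) are at least $c'|\zeta_N|$, with $c'>0$ independent of $N$.
\end{proof}

This proves Theorem \ref{lower}(b) in two cases.
\begin{itemize}
\item Suppose $\gamma=\gamma'$ and $\epsilon=A'/A\ge\tan^2(\pi/H)$. Then $m=\lceil\pi/\arctan\sqrt\epsilon\,\rceil\le H$, and Lemmas \ref{eig} and \ref{mode} apply.
\item Suppose $\gamma=\gamma'=1$ and $A'<1/4$. Take $m=1$. The eigenvalues solve $s^2+s+\epsilon=0$, so their reciprocals sum to $-1/\epsilon$. One of them therefore has $A|s|\le2A'<1/2$, and Lemma \ref{mode} applies.
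\end{itemize}

\subsection{A two-state example}

Let $C_0\ge40$ be an absolute constant, to be fixed below, and let $H_0=2C_0$. The letters $C,c_1,c_2$ denote positive absolute constants that do not depend on $C_0$, and $C$ may change from line to line. In the cases not yet covered, $a'(n)/a(n)\le\tan^2(\pi/H)\le10/H^2$ for large $n$, and
\begin{equation}\label{cases}
\text{either }\gamma<1,\qquad\text{or }\gamma=\gamma'=1,\ A'\ge\tfrac14,\ A\ge H^2/40.
\end{equation}

Let $1/p=\min\{B,H/C_0\}\ge2$. Take $S=\{0,1\}$ and $i_0=0$. State $0$ has two identical actions of cost $0$, and state $1$ has one action of cost $1$. Each transition changes the state with probability $p$. Then $\beta=1/2$, $Q^*(0,\cdot)=0$, $V(1)=1/(2p)$ and $\max T=1/p$.

Since $10/H^2\le p^2/128$, Theorem \ref{main}(b) applies from all large starting times, with $1/p$ in place of $H$ and $B$. For fixed $\delta$, its failure probability tends to zero as the starting time grows. As $\sum a'(n)=\infty$, it follows that $Q_n(1)\to1/(2p)$ a.s.

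Let $y_n$ and $\Delta_n$ be half the sum and half the difference of the two values $Q_n(0,\cdot)$, so that $V_n(0)=y_n-|\Delta_n|$. Write $e_n$ for $Q_n(1)-1/(2p)$. Define operators on sequences by
\[
(\partial z)_n=\frac{z_{n+1}-z_n}{a(n)},\qquad(\partial'z)_n=\frac{z_{n+1}-z_n}{a'(n)},\qquad\Pi=1+\partial/p.
\]
The algorithm reads
\begin{equation}\label{sys}
(1+\partial)y=pe-\ell+M^1,\quad p\Pi e=-\ell+M^2,\quad(1+\partial)\Delta=M^3,\quad\partial'\ell=y-|\Delta|.
\end{equation}
Each $M^j_n$ is $Q_n(1)$ times a centred variable that is bounded by $1$, independent of $\F_n$, and has variance $p(1-p)$ or $p(1-p)/2$. Eliminating $y$ and $e$ gives
\begin{equation}\label{elim}
\Pi(1+\partial)|\Delta|=-\big(1+\Pi+\Pi(1+\partial)\partial'\big)\ell+\Pi M^1+M^2.
\end{equation}

\emph{Averaging.} Fix a smooth $\Phi\ge0$ with integral $1$ and support in $[5/4,7/4]$. Write $\langle\Phi,z\rangle=N^{-1}\sum_n\Phi(n/N)z_n$. Summation by parts gives $\langle\Phi,\partial z\rangle=\langle\partial^*\Phi,z\rangle$, where
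\[
\partial^*\Phi(s)=\frac{(s-1/N)^\gamma\Phi(s-1/N)-s^\gamma\Phi(s)}{a(N)}.
\]
For $j\le3$, the map $\partial^*$ takes $C^{j+1}$ functions supported in $[1,2]$ to $C^j$ functions with norm at most $C/(Na(N))$, and it enlarges supports by at most $1/N$. The same holds for $\partial'^*$, with norm at most $C/(Na'(N))\le C/A'$. Put $\Theta=1+1/A'$. By (\ref{cases}), for large $N$,
\begin{equation}\label{small}
pNa(N)\ge C_0,\qquad\Theta/\sqrt{Na(N)}\le16/C_0.
\end{equation}
Let $\Psi=(1+\Pi^*+\partial'^*(1+\partial^*)\Pi^*)\Phi$. Then
\[
\|(1+\partial^*)\Pi^*\Phi-\Phi\|_\infty\le C/C_0,\qquad\|\Pi^*\Phi\|_\infty\le C,\qquad\|\Psi\|_\infty+\|\Pi^*\Psi\|_\infty\le C\Theta.
\]
Pair (\ref{elim}) with $\Phi$. By (\ref{sys}), $\langle\Psi,\ell\rangle$ also equals $-p\langle\Pi^*\Psi,e\rangle+\langle\Psi,M^2\rangle$. We obtain
\begin{equation}\label{test}
\langle\Phi,|\Delta|\rangle\le C\Theta\min\Big\{\max_{N\le n\le2N}|\ell_n|,\ p\max_{N\le n\le2N}|e_n|\Big\}+\mathcal R_N,
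\end{equation}
where
\[
\mathcal R_N=\frac C{C_0N}\sum_{n=N}^{2N}|\Delta_n|+|\langle\Pi^*\Phi,M^1\rangle|+|\langle\Phi,M^2\rangle|+|\langle\Psi,M^2\rangle|.
\]

\emph{Moments.} Put $\varrho_N=\sqrt{a(N)/p}$. Define $\tilde M^j$ like $M^j$, with $Q_n(1)$ clipped to $[1/(4p),1/p]$. Its conditional variances lie in $[1/(64p),1/p]$. For a large fixed $n_1$, let
\[
\tilde\Delta_n=\sum_{j=n_1}^{n-1}\omega_{j,n}\tilde M^3_j,\qquad\omega_{j,n}=a(j)\prod_{j<l<n}(1-a(l)).
\]
Almost surely, $\tilde M^j_n=M^j_n$ for large $n$. Since $na(n)\ge2$ eventually, we get $\Delta_n-\tilde\Delta_n=O(\prod_{n_1\le l<n}(1-a(l)))=o(\varrho_n)$ a.s. So we may replace $\Delta$ and $M^j$ by $\tilde\Delta$ and $\tilde M^j$ throughout (\ref{test}), at the cost of an a.s.\ $o(\varrho_N)$ term. Call the resulting remainder $\tilde{\mathcal R}_N$.

The weights $\omega_{j,n}$ sum to at most $1$. They are non-decreasing in $j$, because $1/a(j+1)-1/a(j)\le1$ for $j\ge n_1$. The last $\lfloor1/(4a(n))\rfloor$ of them are at least $a(n)/2$. Hence, for large $n$,
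\[
a(n)/20\le\sum_j\omega_{j,n}^2\le a(n-1),\qquad\sum_j\omega_{j,n}^4\le a(n-1)^3.
\]
By Rosenthal's inequality \cite[Theorem 2.12]{HH}, the fourth moment of a martingale is at most $C$ times the sum of the second moment of its predictable quadratic variation and the fourth moments of its increments. For large $N$ and $N\le n\le2N$, we thus have
\[
E[\tilde\Delta_n^2]\ge\varrho_N^2/C,\qquad E[\tilde\Delta_n^4]\le C\varrho_N^4.
\]
H\"older's inequality gives $E|\tilde\Delta_n|\ge\varrho_N/C$. So $\langle\Phi,|\tilde\Delta|\rangle$ has mean at least $\varrho_N/C$ and $L^2$ norm at most $C\varrho_N$. By the Paley--Zygmund inequality, it exceeds $c_1\varrho_N$ with probability at least $c_1$.

On the other hand, orthogonality of martingale differences and (\ref{small}) give
\[
E[\tilde{\mathcal R}_N]\le\frac{C\varrho_N}{C_0}+\frac{C\Theta}{\sqrt{pN}}\le\frac{C\varrho_N}{C_0}.
\]
Using Markov's inequality, fix $C_0$ so large that $\Pr(\tilde{\mathcal R}_N>c_1\varrho_N/2)\le c_1/2$. With probability at least $c_1/2-o(1)$, the minimum in (\ref{test}) is then at least $c_2\varrho_N/\Theta$.

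If $\gamma<1$, then $\sqrt N\varrho_N\to\infty$ and we are done. If $\gamma=1$, then $\Theta\le5$, $1/p\ge B/C_0$ and $\varrho_N^2\ge BH^2/(40C_0N)$. This proves Theorem \ref{lower}(b). \qed

\subsection{Comparison with other schemes}

The simulations in \cite{HB} show SSP Q-learning oscillating before it catches up with RVI Q-learning. Lemma \ref{eig} exhibits a mechanism for such oscillations: $V_n(i_0)$ responds to $\lambda_n$ with a delay proportional to the return time. For synchronous RVI Q-learning, \cite{Kar} gives an $O(1/n)$ bound on the mean square residual in the wider class of weakly communicating MDPs. Its constant depends on the gap between optimal and suboptimal policies, which does not enter our bounds.

By Corollary \ref{harm} and Theorem \ref{lower}, synchronous SSP Q-learning with the best power-law stepsizes needs on the order of $H^5/\varepsilon^2$ iterations, up to logarithms, to keep $\|Q_n-Q^*\|_\infty$ below a small $\varepsilon$ in the worst case. The nested-loop schemes of \cite{CWCS} need $\tilde O(H^4/\varepsilon^2)$ samples per pair, or $\tilde O(H^3/\varepsilon^2)$ with variance reduction. Theorem \ref{lower} shows that this gap is due to the algorithm and cannot be closed by a better analysis.

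Our lower bound on the rate covers the unprojected synchronous scheme with power-law stepsizes. We do not know whether the dependence of the rate on $\mu$ and $h$, or the size of $n_0$ in Corollary \ref{harm}, is optimal. It is also open whether a data-dependent choice of $a'(n)$ can save a power of $H$.

\end{document}
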